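# A Short Proof of Linear Speedup for Distributed Learning with Dynamic Backup Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

Consensus-based stochastic gradient descent (SGD) can avoid stragglers by letting each worker average only with its fastest neighbors. Xiong, Yan, Singh and Li (2021) state a last-iterate bound for this method and deduce the rate $O(1/\sqrt{NK}+1/K)$ for $N$ workers and $K$ iterations. Their bound is false as printed, even for a scalar quadratic. We give a short, self-contained proof of corrected statements under the same assumptions. The claimed rate holds for the time-averaged iterate, and for the last iterate if the learning rate decays linearly. With a constant learning rate the last iterate loses a factor $\log K$, and we show that this loss is necessary. The proof uses no products of consensus matrices, no geometric mixing estimate and no network-dependent restriction on the learning rate.

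## 1 Introduction

In consensus-based distributed learning, workers alternate between a local gradient step and an averaging step with their neighbors [2, 3]. Waiting for every neighbor lets the slowest machine set the pace. The algorithm `cb-DyBW` of Xiong, Yan, Singh and Li [1] drops the slow neighbors, called *backup workers*, from the current iteration. The result is decentralized SGD on a time-varying graph.

**The Linear Speedup Claim.** The main result of [1] is its Theorem 2. For smooth convex losses and a constant learning rate $\eta$, it asserts that the network average $y_K$ satisfies

$$
\mathbb E f(y_K)-f(w^*)\le \frac{\|y_0-w^*\|^2}{2\eta K}+\frac{L\eta^2\sigma^2}{2N}. \tag{1}
$$

Its Corollary 2 sets $\eta=\sqrt{N/K}$ to obtain the rate $O(1/\sqrt{NK}+1/K)$. **Inequality (1) is false** (Section 4), so we cannot prove it as printed. Two questions remain: what is true under the same assumptions, and how simply can it be proved?

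**Main Contribution.** First, we prove the claimed rate for the time-averaged iterate (Theorem 1). The key observation is that one quantity, the squared distance the estimates move in an iteration, both controls their disagreement and telescopes.

Second, the same inequalities give a bound for the last iterate with exactly the first term of (1) (Theorem 2). Both theorems allow every $\eta\le 1/L$, non-i.i.d. data, unbounded gradients, unequal initial points, and graphs that depend on the samples.

Third, we show that the changes to (1) are needed. The noise term must be of order $\eta$, the last iterate must pay a logarithm, and the bound must depend on the network.

**Related Work.** The closest valid result we know is due to Koloskova et al. [4], who prove a bound of the type of Theorem 1 under somewhat different noise assumptions. They assume that products of consensus matrices contract, and unroll the consensus error over windows. They then solve a recursion coupling that error to the optimality gap, which requires a learning rate small in terms of the mixing rate. Takezawa et al. [5] sharpen the analysis for fixed graphs. For gradient tracking, Alghunaim [6] avoids unrolling by using a norm built from an infinite series of matrix products; the contraction hypothesis and the coupled recursions remain. Larsson and Michelusi [7] give a simple contraction analysis for strongly convex losses.

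Our argument starts from connectivity alone and bounds the consensus error without reference to the optimality gap. Both the mixing estimate and the coupled recursion therefore disappear. The price is a worst-case network constant, which is weaker than those of [4, 5] on well-connected graphs.

Several ingredients are borrowed. Measuring averaging by the variance it removes follows Nedić et al. [8], and Cauchy–Schwarz along paths is the classical route to Poincaré inequalities [9]. We apply these ideas directly to the SGD trajectory. Our descent step is the standard estimate for gradients taken at shifted points [10]. The moving comparison point for the last iterate is due to Zamani and Glineur [11] and was adapted to SGD by Liu and Zhou [12]. Linear decay is analyzed in [11–13]. Wu et al. [14] prove decentralized last-iterate rates for fixed graphs and bounded subgradients. Our logarithmic example uses one fresh coordinate per iteration, as Harvey et al. [15] do for nonsmooth losses.

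**Notation.** For $d\times N$ matrices $X,Y$ with columns $x_j,y_j$, put $\langle X,Y\rangle=\frac1N\sum_j x_j^\top y_j$, $\|X\|^2=\langle X,X\rangle$ and $\bar X=\frac1N\sum_jx_j$. We identify $z\in\mathbb R^d$ with the matrix whose columns all equal $z$. This preserves the Euclidean norm, and

$$
\langle X,z\rangle=\langle \bar X,z\rangle,\qquad \|X-z\|^2=\|X-\bar X\|^2+\|\bar X-z\|^2. \tag{2}
$$

We write $H_K=\sum_{m=1}^K1/m\le 1+\ln K$.

## 2 Background and Problem Formulation

### 2.1 Consensus-based Distributed Optimization

Worker $j$ holds a loss $F_j:\mathbb R^d\to\mathbb R$. The objective is $f=\frac1N\sum_jF_j$, with a minimizer $w^*$. For a matrix $X$, let $F(X)=\frac1N\sum_jF_j(x_j)$. In our inner product, $\nabla F(X)$ has columns $\nabla F_j(x_j)$. Note that $F(z)=f(z)$ for vectors $z$, and that the columns of $\nabla F(w^*)$ have mean zero.

### 2.2 Dynamic Backup Workers Setting

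Starting from arbitrary fixed points $w_j(0)$, the workers compute stochastic gradients $g_j(k)$ and update

$$
\tilde w_i(k+1)=w_i(k)-\eta g_i(k),\qquad w_j(k+1)=\sum_iP_{ij}(k+1)\,\tilde w_i(k+1). \tag{3}
$$

The choice of backup workers determines the set $\mathcal E_k$ of active edges, and hence the consensus matrix $P(k)$. Let $W_k$ and $G_k$ have columns $w_j(k)$ and $g_j(k)$, and put $y_k=\bar W_k$. For doubly stochastic $P(k+1)$,

$$
y_{k+1}=y_k-\eta\bar G_k. \tag{4}
$$

The *truncated* recursion of [1] continues after $K$ gradient steps with $G_k=0$. This does not affect $y_K$.

## 3 Convergence Analysis

This section states the results. Complete proofs are in Appendix A.

### 3.1 Assumptions

**Assumption 1 (Metropolis Weights).** Let $p_i(k)$ be the degree of $i$ in the undirected graph $\mathcal E_k$. Then $P_{ij}(k)=1/(1+\max\{p_i(k),p_j(k)\})$ on active edges, the other off-diagonal entries vanish, and every row sums to one.

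**Assumption 2 (Bounded Connectivity Time).** For a fixed integer $B\ge1$, each union $\mathcal E_{\ell B}\cup\dots\cup\mathcal E_{(\ell+1)B-1}$ connects all workers.

**Assumption 3 (Convexity and Smoothness).** Each $F_j$ is convex and has an $L$-Lipschitz gradient.

**Assumption 4 (Bounded Variance).** Given the history $\mathcal F_k$ up to the formation of $W_k$, the $g_j(k)$ are independent with means $\nabla F_j(w_j(k))$. Moreover, $\mathbb E\|g_j(k)-\nabla F_j(w_j(k))\|^2\le\sigma_j^2$. We put $\sigma^2=\frac1N\sum_j\sigma_j^2$.

These are the assumptions of [1]. Unbiasedness, independence across workers and the condition $\eta\le1/L$ are used in the proofs there, and we state them explicitly.

From Assumption 1 we need only that $P(k)$ is doubly stochastic, that its diagonal is positive, and that its positive entries are at least $1/N$. For the diagonal this follows from $P_{ii}\ge1-p_i/(1+p_i)$. The matrix $P(k+1)$ may depend on $G_k$. By induction, all iterates are square integrable.

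### 3.2 Main Convergence Results

Define

$$
D=\|y_0-w^*\|,\qquad \zeta=\|\nabla F(w^*)\|,\qquad \Gamma=9N^3B^2,
$$

$$
S=\|W_0-w^*\|^2+K\eta^2(\sigma^2+2\Gamma\zeta^2).
$$

The number $\zeta$ is always finite, so it is not an additional assumption.

**Theorem 1.** *Under Assumptions 1–4, for every $K\ge1$ and $0<\eta\le1/L$, the average $\hat y_K=\frac1K\sum_{k=1}^Ky_k$ satisfies*

$$
\mathbb Ef(\hat y_K)-f(w^*)\le\frac{D^2}{2\eta K}+\frac{\eta\sigma^2}{N}+\frac{3L\Gamma S}{2K}. \tag{5}
$$

*Proof Sketch.* The network average obeys the usual SGD inequality, with an error proportional to $\|W_k-y_k\|^2$. Any two workers are joined by a path through the updates of the last $2B$ iterations, so this error is bounded by how far the estimates recently moved. Expanding $\|W_k-w^*\|^2$ shows that the movement telescopes. See Appendix A.1. $\square$

**Theorem 2.** *Under the same conditions, with $C=6\Gamma S(B+3\Gamma L^2K\eta^2)$,*

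$$
\mathbb Ef(y_K)-f(w^*)\le\frac{D^2}{2\eta K}+H_K\Big(\frac{\eta\sigma^2}{N}+\frac{LC}{K}\Big). \tag{6}
$$

*Proof Sketch.* A large disagreement must be preceded by a larger one within $2B$ iterations. The bound on the sum of the disagreements therefore bounds each of them. We then apply the SGD inequality with a comparison point that moves from $w^*$ to $y_K$. See Appendix A.2. $\square$

**Remark 1.** Like (1), the bound (5) is an $O(1/K)$ term plus a floor independent of $K$. For the last iterate, no such floor holds uniformly over problems (Example 3). The term $C/K$ in (6) is $O(1/K+\eta^2+K\eta^4)$. It is of lower order at the learning rate $\eta=\sqrt{N/K}$ of [1]. We do not claim that it is sharp when $K\eta^2$ is large.

**Corollary 1.** *Under the truncated recursion, every $w_j(k)$ converges almost surely to $y_K$.*

The workers can likewise recover $\hat y_K$ by running this consensus phase on their own time averages.

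**Corollary 2.** *Let $K\ge NL^2$ and $\eta=\sqrt{N/K}$. Then $S$ and $C$ do not depend on $K$, and*

$$
\mathbb Ef(\hat y_K)-f(w^*)\le\frac{D^2/2+\sigma^2}{\sqrt{NK}}+\frac{3L\Gamma S}{2K},
$$

$$
\mathbb Ef(y_K)-f(w^*)\le\frac{D^2/2+\sigma^2H_K}{\sqrt{NK}}+\frac{LCH_K}{K}.
$$

*If the step from $k$ to $k+1$ instead uses $\eta_k=\eta(1-k/K)$, then for some $C'$ independent of $K$,*

$$
\mathbb Ef(y_K)-f(w^*)\le\frac{D^2+2\sigma^2+1}{\sqrt{NK}}+\frac{C'}K .
$$

**Remark 2.** The first and third bounds give the rate $O(1/\sqrt{NK}+1/K)$. The coefficient of $1/\sqrt{NK}$ involves only $D$ and $\sigma$, so the speedup is linear for large $K$. The coefficient of $1/K$ depends on $N$, $B$ and $\zeta$.

## 4 Counterexamples

Each example satisfies Assumptions 1–4 with $L=1$ and $w^*=0$. Throughout, $0<\eta<1$.

**Example 1 (The noise term has order $\eta$).** Take the complete graph, so that $P_{ij}(k)=1/N$. At every iteration each worker samples one of the losses $\frac12w^2\pm\sigma w$ uniformly, with $\sigma>0$. Then $y_{k+1}=(1-\eta)y_k-\eta\xi_k$, where the $\xi_k$ are independent and centered with variance $\sigma^2/N$. Starting from $0$,

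$$
\mathbb Ef(y_K)-f(w^*)=\frac{\eta^2\sigma^2}{2N}\sum_{m=0}^{K-1}(1-\eta)^{2m}.
$$

This violates (1) for every $K\ge2$. From any starting point the gap tends to $\eta\sigma^2/(2N(2-\eta))$, so no absolute constant factor repairs (1).

**Example 2 (The network must appear).** Take $N=2$, exact gradients, $F_1(w)=\frac12w^2-w$ and $F_2(w)=w$. Start both workers at $0$, so that the right side of (1) vanishes. Let $B\ge3$, and activate the edge exactly when $k\equiv-1\pmod B$. Then

$$
y_k=\tfrac12\big(1-(1-\eta)^k-k\eta\big)\qquad(k<B).
$$

With $B=K+1$ and $\eta=\sqrt{2/K}$, both $f(y_K)$ and $f(\hat y_K)$ tend to infinity with $K$.

For fixed $B$, this example also refutes Theorem 1 of [1]. That gradient bound would force $w_2(k)=0$ for all large $k$, but worker 2 moves by $-\eta$ whenever the edge is inactive.

**Example 3 (The logarithm is necessary).** Take the complete graph and $K\ge1/\eta$. Let $I$ be the set of integers in $[1/(2\eta),K]$, and write $w=(u,(x_m)_{m\in I})$. Choose smooth functions $\chi_1,\dots,\chi_K:\mathbb R\to[0,1]$ with disjoint compact supports such that $\chi_m=1$ near $(1-\eta)^{K-m}$. Choose $\varepsilon>0$ with $\varepsilon|\chi_m'|\le1$ for all $m$, and put

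$$
f(w)=\frac{u^2}2+\sum_{m\in I}\frac{x_m^2}{4\eta m},\qquad h(w)=\sigma\varepsilon\sum_{m\in I}\chi_m(u)\sin\frac{x_m}{\varepsilon}.
$$

Each worker samples one of the losses $f\pm h$ uniformly. Thus $F_j=f$, and $\|\nabla h\|\le\sigma$ everywhere. Start all workers at $(1,0)$, so that $D=1$.

By induction, $u=(1-\eta)^k$ at time $k\le K$, because $\partial_uh$ vanishes at each of the preceding values. The coordinate $x_m$ stays zero through time $K-m$. It then receives one centered kick of variance $\eta^2\sigma^2/N$, and is afterwards multiplied by $(1-\frac1{2m})^{m-1}\ge\frac12$. Since $\min I\le1/\eta$,

$$
\mathbb Ef(y_K)-f(w^*)\ge\frac{\eta\sigma^2}{16N}\sum_{m\in I}\frac1m\ge\frac{\eta\sigma^2}{16N}\ln(\eta K). \tag{7}
$$

At $\eta=\sqrt{N/K}$, the right side equals $\sigma^2\ln(NK)/(32\sqrt{NK})$. This matches the second bound of Corollary 2 up to a constant factor as $K\to\infty$. The instance depends on $K$, so it rules out bounds that, like (1), are uniform in the dimension.

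## 5 Conclusions

The bound (1) is false, but the linear speedup claimed for `cb-DyBW` holds. It follows from a descent inequality, a path inequality and a telescoping sum. With a constant learning rate the last iterate pays a necessary logarithm, which time averaging or linear decay removes.

## Appendix A: Proofs of Main Results

The only result quoted is the textbook Lemma 1 in Section A.4. Write

$$
e_k=\mathbb E\|W_k-y_k\|^2,\qquad \delta_k=\frac{\eta\sigma^2}N+\frac L2e_k.
$$

### A.1 Proof of Theorem 1

*Descent.* Let $z$ be a square-integrable $\mathcal F_k$-measurable vector, and let $\xi=\bar G_k-\mathbb E[\bar G_k\mid\mathcal F_k]$. Apply (15) at $W_k$ to bound $f(y_{k+1})$ from above and $f(z)$ from below. By (2), (4) and $L\eta\le1$,

$$
\begin{aligned}
f(y_{k+1})-f(z)&\le\langle\nabla F(W_k),y_{k+1}-z\rangle+\tfrac L2\|W_k-y_{k+1}\|^2\\
&\le\langle\bar G_k-\xi,y_{k+1}-z\rangle+\tfrac\eta2\|\bar G_k\|^2+\tfrac L2\|W_k-y_k\|^2 .
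\end{aligned}
$$

Assumption 4 gives $-\mathbb E\langle\xi,y_{k+1}-z\rangle=\eta\,\mathbb E\|\xi\|^2\le\eta\sigma^2/N$. Completing the square with (4) yields

$$
\mathbb E[f(y_{k+1})-f(z)]\le\frac{\mathbb E\big[\|y_k-z\|^2-\|y_{k+1}-z\|^2\big]}{2\eta}+\delta_k. \tag{8}
$$

*Movement bounds disagreement.* For $k\ge0$, define the movement

$$
Q_k=\frac{\eta^2}2\|G_k\|^2+\frac1N\sum_{i,j}P_{ij}(k+1)\,\|\tilde w_i(k+1)-w_j(k+1)\|^2 .
$$

Put $Q_{-1}=\frac12\|W_0-y_0\|^2$ and $Q_s=0$ for $s<-1$. We claim that on every sample path, for all $k\ge0$,

$$
\|W_k-y_k\|^2\le\frac\Gamma{2B}\sum_{s=k-2B}^{k-1}Q_s. \tag{9}
$$

For $\max\{k-2B,0\}\le s\le k$, place a vertex $(j,s)$ at the point $w_j(s)$. Join $(i,s)$ and $(j,s+1)$ by an undirected edge when $P_{ij}(s+1)>0$. If $k<2B$, add a vertex at $y_0$ joined to every $(j,0)$.

This graph has at most $3NB$ vertices and is connected. Indeed, consecutive copies of a worker are adjacent. If $k\ge2B$, the window contains a full block from Assumption 2, and otherwise the added vertex links all workers.

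Positive weights are at least $1/N$, and $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$. Hence the squared lengths of the edges between times $s$ and $s+1$ sum to at most

$$
N\sum_{i,j}P_{ij}(s+1)\|w_i(s)-w_j(s+1)\|^2\le3N^2Q_s.
$$

For the added edges, the sum is $2NQ_{-1}\le3N^2Q_{-1}$. Cauchy–Schwarz along a simple path now gives

$$
\|w_i(k)-w_j(k)\|^2\le9N^3B\sum_{s=k-2B}^{k-1}Q_s.
$$

Since $\|W_k-y_k\|^2=\frac1{2N^2}\sum_{i,j}\|w_i(k)-w_j(k)\|^2$, this proves (9).

*Movement telescopes.* For each $j$, the sum over $i$ in $Q_k$ is a variance about the mean $w_j(k+1)$. By double stochasticity, the second term of $Q_k$ therefore equals $\|W_k-\eta G_k-z\|^2-\|W_{k+1}-z\|^2$ for every vector $z$. Thus

$$
Q_k=\|W_k-z\|^2-\|W_{k+1}-z\|^2-2\eta\langle G_k,W_k-z\rangle+\tfrac32\eta^2\|G_k\|^2. \tag{10}
$$

Take $z=w^*$ or $z=y_k$, and write $\nabla F(W_k)=U+V$ with $U=\nabla F(z)$. In both cases $\langle U,y_k-z\rangle=0$. Young's inequality, (16) with $\eta\le1/L$, and Assumption 4 give, respectively,

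$$
\begin{aligned}
-2\eta\langle U,W_k-z\rangle&\le\tfrac1{2\Gamma}\|W_k-y_k\|^2+2\Gamma\eta^2\|U\|^2,\\
-2\eta\langle V,W_k-z\rangle&\le-2\eta^2\|V\|^2,\\
\tfrac32\eta^2\,\mathbb E\|G_k\|^2&\le\eta^2\,\mathbb E\big[2\|V\|^2+6\|U\|^2\big]+\tfrac32\eta^2\sigma^2 .
\end{aligned}
$$

Insert these into the expectation of (10). The terms in $V$ cancel, and $2\Gamma+6\le3\Gamma$, so

$$
2\Gamma\,\mathbb EQ_k\le2\Gamma\,\mathbb E\big[\|W_k-z\|^2-\|W_{k+1}-z\|^2\big]+e_k+3\Gamma\eta^2\big(\sigma^2+2\Gamma\,\mathbb E\|\nabla F(z)\|^2\big). \tag{11}
$$

*Summation.* Let $0\le m\le K$. Each $Q_s$ appears in at most $2B$ of the windows in (9), so

$$
2\sum_{k=0}^me_k\le\Gamma\|W_0-w^*\|^2+2\Gamma\sum_{k=0}^{m-1}\mathbb EQ_k.
$$

Apply (11) with $z=w^*$, telescope, and move the terms $e_k$ to the left:

$$
\sum_{k=0}^me_k+2\Gamma\,\mathbb E\|W_m-w^*\|^2\le3\Gamma S. \tag{12}
$$

Finally, average (8) over $0\le k<K$ with $z=w^*$. Convexity of $f$ and (12) give (5). $\blacksquare$

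### A.2 Proof of Theorem 2

*Convergence of Parameters.* We first show that

$$
e_k\le \frac{C}{k+1}\qquad(0\le k<K). \tag{13}
$$

By smoothness, (2) and (12), we have $\mathbb E\|\nabla F(y_s)\|^2\le2\zeta^2+3L^2S$ for $s\le K$. So in (11) at time $s$ with $z=y_s$, the last term is at most

$$
3\Gamma\eta^2(\sigma^2+4\Gamma\zeta^2+6\Gamma L^2S)\le C/K.
$$

Also $\mathbb E\|W_{s+1}-y_s\|^2\ge e_{s+1}$ by (2). Substituting into (9) gives, for $2B\le k<K$,

$$
2e_k\le\frac\Gamma B(e_{k-2B}-e_k)+\frac1{2B}\sum_{s=k-2B}^{k-1}e_s+\frac CK .
$$

If $e_k\le C/K$, then (13) holds. Otherwise, the last display shows that either $k<2B$ or one of the preceding $2B$ terms $e_s$ exceeds $e_k$. Pass to that term and repeat until the index is below $2B$. This produces at least $(k+1)/(2B)$ distinct indices $s\le k$ with $e_s\ge e_k$. By (12), $e_k\le6B\Gamma S/(k+1)$, which proves (13).

*Convergence of Loss Function.* For $k<K$, let $t_k=\eta(K-k)$ and $\theta_k=\eta/t_k$. Following [11], set

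$$
z_0=w^*,\qquad z_{k+1}=(1-\theta_k)z_k+\theta_ky_{k+1}.
$$

Then $z_k$ is $\mathcal F_k$-measurable and $z_K=y_K$. Define

$$
\Phi_k=\mathbb E\Big[f(z_k)+\frac{\|y_k-z_k\|^2}{2t_k}\Big]\quad(k<K),\qquad\Phi_K=\mathbb Ef(y_K).
$$

We have $y_{k+1}-z_{k+1}=(1-\theta_k)(y_{k+1}-z_k)$ and $t_{k+1}=(1-\theta_k)t_k$. Convexity, followed by (8) with $z=z_k$, gives

$$
\Phi_{k+1}\le\mathbb Ef(z_k)+\theta_k\,\mathbb E\Big[f(y_{k+1})-f(z_k)+\frac{\|y_{k+1}-z_k\|^2}{2\eta}\Big]\le\Phi_k+\theta_k\delta_k .
$$

Therefore

$$
\mathbb Ef(y_K)-f(w^*)\le\frac{D^2}{2t_0}+\sum_{k=0}^{K-1}\theta_k\delta_k. \tag{14}
$$

Now (6) follows from (13) and the identity $\sum_{k=0}^{K-1}\frac1{(k+1)(K-k)}=\frac{2H_K}{K+1}$. $\blacksquare$

### A.3 Proof of Corollaries

**Proof of Corollary 1.** For $k\ge K$ we have $G_k=0$ and $y_k=y_K$. By (10) with $z=0$, the nonnegative terms $Q_k$ are summable. Hence (9) gives $W_k\to y_K$. $\blacksquare$

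**Proof of Corollary 2.** The first two bounds are (5) and (6) with $K\eta^2=N$.

For the third, note that (8)–(11) hold with $\eta_k$ in place of $\eta$, including in the definitions of $Q_k$ and $\delta_k$. Since $\eta_k\le\eta$, the bound (11) also holds with its original right side. So (12) and (13) are unchanged.

The proof of (14) applies with $t_k=\sum_{s=k}^{K-1}\eta_s$ and $\theta_k=\eta_k/t_k=2/(K-k+1)$. As $2t_0\ge\eta K$ and $\theta_k\eta_k\le2\eta/K$, we obtain

$$
\mathbb Ef(y_K)-f(w^*)\le\frac{D^2}{\eta K}+\frac{2\eta\sigma^2}N+\frac{2LCH_K}K .
$$

Substitute $\eta=\sqrt{N/K}$ and take $C'=\sup_{m\ge1}\big(2LCH_m-\sqrt{m/N}\big)$, which is finite. $\blacksquare$

### A.4 Auxiliary Lemma

**Lemma 1** ([16, Theorem 2.1.5]). *If $F$ is convex with $L$-Lipschitz gradient on a Euclidean space, then for all $X,Y$,*

$$
0\le F(Y)-F(X)-\langle\nabla F(X),Y-X\rangle\le\tfrac L2\|Y-X\|^2, \tag{15}
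$$

$$
\langle\nabla F(X)-\nabla F(Y),X-Y\rangle\ge\tfrac1L\|\nabla F(X)-\nabla F(Y)\|^2. \tag{16}
$$

By Assumption 3, the lemma applies to the function $F$ of Section 2.1.
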